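\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[Thm]{Definition}
\newtheorem{cond}[Thm]{Condition}
\newtheorem{rem}[Thm]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title[Circular law for Latin patterns]{Circular law for random matrices with continuous entries repeated along Latin patterns of small multiplicity}
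\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Partition the positions of an $n\times n$ matrix into classes, and fill each class with its own independent copy of a centered random variable $\xi$ of variance one. We prove that the matrix, divided by $\sqrt n$, follows the circular law in probability for every partition whose classes have at most $n^{c}$ positions and meet each row and column at most once. We assume that $\xi$ has a finite moment of order $2+\delta$ and satisfies a mild continuity condition, such as a bounded real or complex density. The constant $c>0$ depends only on $\delta$. If $\E\xi^2\neq0$, we also require the expected square of the matrix to be small. A polynomially small fraction of the positions may violate the restrictions on the classes. No group symmetry, block structure or lower bound on the covariance is assumed. The proof replaces the usual least singular value estimate by an absorption argument and the three circles theorem.

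keywords: Circular law, Patterned random matrix, Centrosymmetric matrix, Dependent entries, Absorption.
\end{abstract}

\maketitle

\section{Introduction}

The empirical spectral distribution (ESD) of an $n\times n$ matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_n$ is the probability measure
\[
\mu_M=\frac1n\sum_{j=1}^n\delta_{\lambda_j}.
\]
A sequence of random matrices follows the circular law if its ESD converges to the uniform distribution on the unit disc. For normalized matrices with i.i.d.\ entries this goes back to Girko \cite{Girko} and Bai \cite{Bai}, and it was proved under a second moment assumption by Tao and Vu \cite{TV}. Independent entries with unequal variances are treated, for example, in \cite{AEK,CHNR,HanSong}.

Jana and Rani \cite{JR} showed that the circular law survives the centrosymmetric constraint $m_{ij}=m_{n+1-i,n+1-j}$, under which each variable is used twice. They also found the fluctuations of the linear eigenvalue statistics; see \cite{JR2} for a sequel. Their argument rests on Weaver's theorem \cite{Weaver}, which splits a centrosymmetric matrix into two blocks, each with independent entries. One may ask whether this algebraic structure matters. Does the circular law still hold when the entries are tied together in an arbitrary manner?

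For Hermitian matrices the corresponding question was answered by Schenker and Schulz-Baldes \cite{SSB}. Motivated by the flip matrix model, a Hermitian matrix with the same central symmetry, they proved the semicircle law for every equivalence relation on the positions that satisfies three counting conditions. Their proof uses moments, which do not determine the spectrum of a non-normal matrix.

The non-Hermitian results known to us need considerably more structure. Nguyen and O'Rourke \cite{NO} treat a fixed number of dependent but uncorrelated blocks, and exchangeable entries are studied in \cite{ACW}. Adamczak \cite{Adamczak} finds the limiting ESD of Gaussian convolution operators on finite groups. Alt and Kr\"uger \cite{AK} allow decaying correlations. They assume the flatness condition $\E|u^*Mv|^2\ge c/n$ for unit vectors $u,v$, together with a least singular value bound, which they verify when each entry has a conditional density given the others. A repeated entry has no such density. Flatness fails already for centrosymmetric matrices, where $u^*Mv=0$ whenever $u$ is even and $v$ is odd under reversal of the coordinates. The closest result is that of Han \cite{Han}. Under a bounded density assumption, he bounds the least singular value of $I+\sum_l(A_l\otimes X_l+B_l\otimes X_l^*)$, where the $X_l$ are i.i.d.\ matrices and the coefficients $A_l,B_l$ are fixed. This applies to patterns made of a fixed number of repeated blocks.

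In this article we prove a non-Hermitian counterpart of the theorem of Schenker and Schulz-Baldes for repeated entries. We assume that, outside a polynomially small fraction of the positions, no variable occurs twice in a row or column, or more than $n^c$ times in all. We also assume that $\E M^2$ is small, which is automatic if $\E\xi^2=0$, and that the entry law is quantitatively continuous with $2+\delta$ moments. The pattern is otherwise arbitrary. It may have exact symmetries, approximate symmetries or none at all, and any two rows may be dependent. Our assumptions on the entry law are stronger than the finite variance that suffices for the centrosymmetric circular law in \cite{JR}. In particular, laws with atoms are not covered.

The main task is a lower bound for $|\det(M-z)|$. It is known that a small Ginibre perturbation regularizes such a determinant \cite{Sniady}, but this says nothing about $M$ itself. We show that the determinant can be repaired by a small perturbation \emph{that respects the pattern}. The original and the repaired determinants are then two values of one polynomial in the independent variables, and the three circles theorem carries the bound from one to the other. To construct the perturbation, we first set a few variables to zero so that every approximate symmetry becomes exact. We then reserve a family of short paths of variables, along which the determinant can be increased step by step.

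Several ingredients come from elsewhere. The use of logarithmic derivatives of the determinant to control the inverse, and the device of adjoining the transpose, also appear in \cite{Han}. A subharmonicity argument specific to Gaussian entries, due to Collins, Kitagawa, Miyagawa, Yuan and Zhong, is described in \cite[Section 1.5]{Han}. Proposition \ref{prop:stable} is a version of Kane's strong anticoncentration principle \cite{Kane}. Reserving paths in advance is modelled on the absorption method \cite{RRS}, and the stepwise increase on the greedy algorithm for commutative rank in \cite{BJP}. Section \ref{sec:reduction} uses two standard devices: repeated cutting by Cheeger's inequality, and words of minimal rank in a finite semigroup.

\section{Notations and layout}

The main theorem and some examples are given in Section \ref{sec:main}. Section \ref{sec:reduction} reduces a general pattern to one with exact symmetries. The theorem is proved in Section \ref{sec:proof}, except for the calculation of a regularized determinant, which is carried out in Section \ref{sec:calc}. Two quoted results are stated in the appendix.

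We write $[n]=\{1,\dots,n\}$ and abbreviate $M-zI$ to $M-z$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\HS}$. We denote by $\|Y\|_{\max}$ the largest absolute value of an entry of $Y$, and by $\|Y\|_1$ the sum of the absolute values of the entries. An element of $[n]^2$ is called a \emph{cell}, and a \emph{line} is a row or a column. Inequalities are asserted for all sufficiently large $n$, and $C$ denotes a constant independent of $n$.

For an $n\times n$ matrix $Y$ with singular values $s_j$ and for $\eta>0$, put
\[
\Phi_\eta(Y)=\frac12\sum_{j=1}^n\log(s_j^2+\eta^2),\qquad
h_\eta(Y)=\frac1n\sum_{j=1}^n\frac{\eta}{s_j^2+\eta^2}.
\]
Then $\log|\det Y|\le\Phi_\eta(Y)$ and $\partial_\eta\Phi_\eta=nh_\eta$. The Hoffman--Wielandt inequality for singular values gives
\begin{equation}\label{eq:lip}
|\Phi_\eta(Y)-\Phi_\eta(Y')|\le\frac{\sqrt n}{2\eta}\,\|Y-Y'\|_{\HS}.
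\end{equation}
The logarithmic potential of the circular law is
\[
\Psi_0(z)=\frac1\pi\int_{|\zeta|\le1}\log|\zeta-z|\,d^2\zeta=
\begin{cases}(|z|^2-1)/2,&|z|\le1,\\ \log|z|,&|z|>1.\end{cases}
\]

\section{Main result}\label{sec:main}

\begin{defn}[Patterned matrix]
A \emph{pattern} is a partition $\cP$ of $[n]^2$ into \emph{classes}. Let $A_k$ be the $0$--$1$ indicator matrix of the class $k$, and put
\[
M(y)=\frac1{\sqrt n}\sum_{k\in\cP}y_kA_k,\qquad y\in\C^{\cP}.
\]
The random matrix with pattern $\cP$ and entry law $\xi$ is $M=M(x)$, where the $x_k$ are independent copies of $\xi$. A class is \emph{Latin} if no two of its cells lie in the same line.
\end{defn}

\begin{cond}\label{cond}
For each $n$ a deterministic pattern is given, and $\xi$ is a fixed real or complex random variable. There is $\delta\in(0,1]$ such that the following hold, the first two for all large $n$.
\begin{enumerate}[label=(\roman*)]
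\item All but at most $n^{2-\delta}$ cells lie in Latin classes of size at most $n^{\delta/2000}$.
\item $\|\E M^2\|_{\HS}^2\le n^{1-\delta}$.
\item $\E\xi=0$, $\E|\xi|^2=1$ and $\E|\xi|^{2+\delta}<\infty$.
\item The function $Q(r)=\sup_{w\in\C}\mathbb P(|\xi-w|\le r)$ is $O(|\log r|^{-A})$ as $r\downarrow0$, for every $A>0$.
\end{enumerate}
\end{cond}

Part (iv) holds if $\xi$ has a bounded density on $\mathbb R$ or on $\C$, or is uniform on the unit circle. As for (ii), we have
\begin{equation}\label{eq:EM2}
(\E M^2)_{il}=\frac{\E\xi^2}{n}\,\#\{j:(i,j)\text{ and }(j,l)\text{ lie in the same class}\}.
\end{equation}
So (ii) is automatic when $\E\xi^2=0$. For general $\xi$, it holds as soon as at most $n^{2-\delta}$ triples $(i,j,l)$ are counted in \eqref{eq:EM2}. This is a quantitative analogue of condition (C3) in \cite{SSB}.

\begin{Thm}\label{thm:main}
Under Condition \ref{cond}, the ESD of $M$ converges weakly in probability to the uniform distribution on the unit disc. Moreover, for every fixed $z\ne0$,
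\begin{equation}\label{eq:logdet}
\frac1n\log|\det(M-z)|\longrightarrow\Psi_0(z)\quad\text{in probability.}
\end{equation}
\end{Thm}

\begin{rem}[Examples]
Let $\xi$ satisfy (iii) and (iv) with $\delta\le1/2$, and let $b\le n^{\delta/2000}$. The theorem covers the following matrices.
\begin{enumerate}[label=(\alph*)]
\item If $\E\xi^2=0$, every pattern with Latin classes of size at most $b$. This includes complex symmetric matrices and, more generally, every pairing of cells in which partners never share a line.
\item Matrices constrained by $m_{\rho(g)i,\tau(g)j}=m_{ij}$, where $\rho$ and $\tau$ are two free actions on $[n]$ of a group of order $b$. Centrosymmetric matrices of even size have $b=2$ and $\rho=\tau$. For odd size, the middle row and column are exceptional cells in (i).
\item Matrices cut into independent $b\times b$ tiles, each having its own pattern of Latin classes. If all tiles have the same pattern, a permutation of the indices gives a $b\times b$ array of large i.i.d.\ blocks. Block Toeplitz, block Hankel and block circulant matrices with a polynomially growing number of blocks arise in this way.
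\end{enumerate}
In (b) and (c), at most $b^2n$ triples are counted in \eqref{eq:EM2}, so real entries are allowed.
\end{rem}

\begin{rem}[The assumptions]
None of the three restrictions on the pattern can simply be omitted. The mirror pattern $m_{ij}=m_{i,n+1-j}$ is not Latin, and its rank is at most $\lceil n/2\rceil$. A complex Gaussian circulant matrix has Latin classes of size $n$, and its eigenvalues are i.i.d.\ Gaussian. A real symmetric matrix satisfies (i) but not (ii). The exponent $\delta/2000$ has not been optimized, and we do not know whether (iv) can be removed.
\end{rem}

For the rest of the article we fix
\begin{equation}\label{eq:param}
K=\lceil n^{\delta/2000}\rceil,\quad \varepsilon=K^{-15},\quad\theta=K^{-20},\quad m=K^{41},\quad q=\lceil nK^{-60}\rceil,\quad\eta_0=K^{-161}.
\end{equation}
Thus $K$ exceeds every fixed power of $\log n$, while $K^{999}\le n^{\delta/2}\le\sqrt n$. A class is \emph{regular} if it is Latin and has at most $K$ cells. Let $\ind(k)$ be the set of indices $i$ such that $k$ meets row $i$ or column $i$. We shall often use that
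\begin{equation}\label{eq:count}
|\ind(k)|\le2K\ \text{ for regular }k,\qquad
\sum_{k\text{ regular}:\ i\in\ind(k)}|k|\le2Kn\ \text{ for }i\in[n].
\end{equation}
Given a set $\cK$ of classes, a cell is \emph{live} if its class belongs to $\cK$, and \emph{dead} otherwise. We write $x_\cK$ for the vector $x$ with the coordinates outside $\cK$ set to zero.

\section{Pruning and reduction}\label{sec:reduction}

A general pattern need not have a block diagonal form. This section provides a substitute. It is deterministic and uses only Condition \ref{cond}(i).

\subsection{Symmetries of a pattern}
Call a set $\cK$ of regular classes \emph{tidy} if it has at most $2\varepsilon n^2$ dead cells and each line contains either no live cell or at least $n/(10K)$ live cells. For tidy $\cK$, let $V$ be the set of indices $i$ such that row $i$ and column $i$ both contain live cells. Then $n-|V|\le4\varepsilon n$. Expanding along the dead lines, we obtain
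\begin{equation}\label{eq:detV}
\det(M(y)-z)=(-z)^{n-|V|}\det(M(y)_V-z)\qquad\text{for $y$ supported on }\cK,
\end{equation}
where the subscript denotes restriction to $V\times V$. We put $B_k=(A_k)_V$.

An \emph{arc} is a live cell in $V\times V$. Each vertex of $V$ has at least $n/(20K)$ outgoing and at least $n/(20K)$ incoming arcs. Let $p(a,b)$ be the transition probabilities of the walk on $V$ that follows a uniformly chosen outgoing arc, and let $\pi$ be a stationary distribution. We claim that
\begin{equation}\label{eq:pi}
\frac1n\le p(a,b)\le\frac{20K}n\ \text{ on arcs},\qquad \frac1{80Kn}\le\pi(a)\le\frac{20K}n .
\end{equation}
Only the lower bound on $\pi$ needs an argument. All but $2\sqrt\varepsilon n$ vertices $b$ have at most $\sqrt\varepsilon n$ dead cells in their column. These vertices satisfy $\pi(b)\ge(1-20K\sqrt\varepsilon)/n\ge1/(2n)$. Every vertex receives arcs from at least $n/(40K)$ of them, which gives the bound. Since every stationary distribution has full support, the walk is irreducible.

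Let $W$ be the disjoint union of $V$ and a second copy of $V$. For a $V\times V$ matrix $Y$, let $\widehat Y=Y\oplus Y^T$, a $W\times W$ matrix. For $k\in\cK$, the matrix $\widehat B_k$ describes a partial injection $\sigma_k$ of $W$, defined at no more than $2K$ points:
\[
\sigma_k(u)=v\iff\widehat B_k(u,v)=1 .
\]
If the arc $(a,b)$ has class $k$, we write $\sigma_{ab}=\sigma_k$. Thus $\sigma_{ab}(a)=b$. For a word $w=(k_0,\dots,k_j)$ of classes in $\cK$, let $w^{\leftarrow}$ be its reversal, and put
\begin{equation}\label{eq:word}
B_w=B_{k_0}\cdots B_{k_j},\qquad
\Gamma_w=\widehat B_{k_0}\cdots\widehat B_{k_j}=B_w\oplus(B_{w^{\leftarrow}})^T .
\end{equation}
The matrix $\Gamma_w$ describes the partial injection $\sigma_{k_j}\circ\dots\circ\sigma_{k_0}$, so $\|\Gamma_w\|_1\le2K$.

\begin{defn}[Components]
For $U\subset V\times W$, write $U_a=\{u:(a,u)\in U\}$. An arc $(a,b)$ is \emph{compatible} with $U$ if $\sigma_{ab}$ is defined on all of $U_a$ and maps it onto $U_b$. The set $U$ is \emph{invariant} if every arc is compatible with it. A minimal nonempty invariant set is called a \emph{component}.
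\end{defn}

By injectivity, compatibility with a given arc is preserved under unions, intersections and differences. Hence the components $U^1,\dots,U^r$ are disjoint. By irreducibility, $d_i=|U^i_a|$ does not depend on $a$. Since the sets $U^i_a$ lie in the domain of $\sigma_{ab}$,
\begin{equation}\label{eq:r}
r\le d_1+\dots+d_r\le2K .
\end{equation}
The diagonal $\{(a,a):a\in V\}$ is always a component. For the centrosymmetric pattern of even size, $\{(a,n+1-a)\}$ is a second one. It corresponds to the counter-identity matrix.

Give $V\times W$ the measure $\nu(a,u)=\pi(a)$, and define an operator on real $L^2(\nu)$ by
\[
Tf(a,u)=\sum_bp(a,b)\,f(b,\sigma_{ab}u),
\]
where terms with $\sigma_{ab}u$ undefined are omitted. By Jensen's inequality, injectivity and stationarity, $\|T\|\le1$. The indicators of the components are fixed by $T$.

We form a weighted graph on $V\times W$ and an extra point $\partial$. Each arc $(a,b)$ contributes the following edges, all of weight $\pi(a)p(a,b)$:
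\begin{itemize}
\item an edge between $(a,u)$ and $(b,\sigma_{ab}u)$ for each $u$ in the domain of $\sigma_{ab}$;
\item an edge between $(a,u)$ and $\partial$ for each $u$ outside the domain;
\item an edge between $(b,v)$ and $\partial$ for each $v$ outside the range.
\end{itemize}
The weighted degree of $(a,u)$ is $2\pi(a)$, with loops counted twice, and no edge leaves a component. Setting $f(\partial)=0$ and expanding the squares gives
\begin{equation}\label{eq:dirichlet}
\cE(f):=\sum_{\text{edges }e=\{s,s'\}}\operatorname{weight}(e)\,(f(s)-f(s'))^2=2\|f\|^2-2\langle f,Tf\rangle .
\end{equation}

\subsection{Making approximate symmetries exact}

\begin{lemma}\label{lem:gap}
There is a tidy set $\cK$ such that $\cE(f)\ge\theta^2\|f\|^2$ for every $f$ orthogonal to the indicators of the components.
\end{lemma}

\begin{proof}
We start from the set of all regular classes and use two operations. A \emph{sweep} chooses a line with at least one but fewer than $n/(10K)$ live cells, and deletes all classes meeting it. We sweep whenever this is possible. If no sweep is possible and the required inequality fails, we make a \emph{cut}. We show below that a cut can be made which kills at most $640\theta K^3n^2$ cells and, after the subsequent sweeps, increases the number of components. By \eqref{eq:r}, the process then ends after fewer than $2K$ cuts.

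\smallskip
\emph{Step 1: tidiness.} Suppose that at most $2K$ cuts and $s$ sweeps have been made. The irregular classes and the cuts account for at most $n^{2-\delta}+1280\theta K^4n^2\le\varepsilon n^2$ dead cells. Each sweep kills at most $n/10$ cells and produces a new dead line. Since a cell lies in two lines,
\[
\frac{sn}2\le\#\{\text{dead cells}\}\le\varepsilon n^2+\frac{sn}{10}.
\]
So there are at most $\frac54\varepsilon n^2$ dead cells, and the current set is tidy whenever no sweep is possible.

\smallskip
\emph{Step 2: a nearly invariant set.} Suppose that $f$ is orthogonal to the indicators of the components and $\cE(f)<\theta^2\|f\|^2$. Let $U^0$ be the complement of the union of the components. Both sides of the inequality split over $U^0,\dots,U^r$, so we may assume that $f$ is supported on one $U^i$.

If $i=0$, put $g=|f|$. If $i\ge1$, then $f$ has mean zero on $U^i$. Subtracting a median on $U^i$ therefore preserves $\cE$ and does not decrease the norm. We take for $g$ either the positive or the negative part of the result. In both cases we can arrange that $g\ge0$ and $\cE(g)<\theta^2\|g\|^2$. By the Cauchy--Schwarz inequality,
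\[
\int_0^\infty\cE(\mathbf 1_{\{g^2>t\}})\,dt\le2\,\cE(g)^{1/2}\|g\|<2\theta\int_0^\infty\nu(g^2>t)\,dt .
\]
Hence some nonempty level set $U\subset U^i$ satisfies
\begin{equation}\label{eq:cheeger}
\cE(\mathbf 1_U)\le2\theta\,\nu(U),\qquad\text{and}\quad\nu(U)\le d_i/2\ \text{ if }i\ge1 .
\end{equation}

The edges to $\partial$ show that $\cE(\mathbf 1_U)\ge\nu(U)-2K$, so $\nu(U)\le4K$. By \eqref{eq:pi}, each arc incompatible with $U$ contributes at least $1/(80Kn^2)$ to $\cE(\mathbf 1_U)$. There are therefore at most $640\theta K^2n^2$ such arcs. The cut deletes their classes.

\smallskip
\emph{Step 3: the number of components increases.} If $i=0$, add $U$ to the list of components. If $i\ge1$, replace $U^i$ by $U$ and $U^i\setminus U$. This gives $r+1$ disjoint sets, each compatible with all remaining arcs.

Each of these sets has a nonempty fibre over at least $n/(40K)$ vertices. Indeed, if this failed for $U$, the walk would move to a vertex with empty fibre with probability at least $1/2$. Then $\cE(\mathbf 1_U)\ge\nu(U)/2$, contrary to \eqref{eq:cheeger}. For $U^i\setminus U$, the claim follows from $\pi\{a:U_a=U^i_a\}\le1/2$ and \eqref{eq:pi}.

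Let $V'$ and $W'$ be the index sets after the cut and the subsequent sweeps. Since $n-|V'|\le4\varepsilon n<n/(40K)$, each of the $r+1$ sets has a nonempty fibre over some vertex of $V'$. Moreover, its fibre over any $a\in V'$ is contained in $W'$. To see this, note that $a$ still has an outgoing and an incoming arc. By compatibility, each point of the fibre lies in the domain of some surviving $\sigma_k$ and in the range of some surviving $\sigma_{k'}$. So the row and the column of its index both contain live cells. Restricting to $V'$, we obtain $r+1$ disjoint nonempty invariant sets for the new family of classes.
\end{proof}

From now until the end of Section \ref{sec:proof}, $\cK$ is the set given by Lemma \ref{lem:gap}. Let $\Pi$ be the orthogonal projection onto the span of the indicators of the components, and put $L=(I+T)/2$. A vector fixed by a contraction is also fixed by its adjoint, so $T\Pi=\Pi T=\Pi$. If $\Pi f=0$, then \eqref{eq:dirichlet} gives
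\[
\|Lf\|^2\le\|f\|^2-\tfrac14\cE(f)\le(1-\theta^2/4)\|f\|^2 .
\]
Since $m\theta^2=K$, we conclude that
\begin{equation}\label{eq:mix}
\|TL^mT-\Pi\|_{L^2(\nu)\to L^2(\nu)}\le e^{-K/8}.
\end{equation}

\subsection{Recovering the inverse from traces}
For $a,b\in V$, define the $W\times W$ matrix
\[
E_{ab}=\sum_{i=1}^r\frac1{d_i}\,\mathbf 1_{U^i_a}\mathbf 1_{U^i_b}^T .
\]

\begin{lemma}\label{lem:recover}
Let $Y=\sum_{k\in\cK}t_kB_k-z$ be invertible, and let $R=Y^{-1}$. Then
\[
\|R\|_{\max}\le\sqrt K\,\max_{a,b\in V}|\Tr(E_{ab}\widehat R)| .
\]
\end{lemma}

\begin{proof}
We first show that, for $u\in U^i_a$ and $k\in\cK$,
\begin{equation}\label{eq:samedomain}
\sigma_k\text{ is defined at }a\iff\sigma_k\text{ is defined at }u .
\end{equation}
The forward implication is part of invariance. For the converse, choose a word $w$ for which $\Gamma_w$ has the smallest nonzero rank. By \eqref{eq:word}, reversal preserves this rank, so we may assume that $B_w\ne0$. Then $w$ is the word of classes along a walk in $V$. Prolong this walk so that it ends at $a$. The matrix $\Gamma_w$ stays nonzero, so its rank stays minimal. The range of the corresponding partial injection now contains both $a$ and $U^i_a$. If $\sigma_k$ were defined at $u$ but not at $a$, then $\Gamma_w\widehat B_k$ would be nonzero and of smaller rank. This proves \eqref{eq:samedomain}.

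Let $N_i$ be the $V\times W$ indicator matrix of $U^i$. Then $B_kN_i=N_i\widehat B_k$ for $k\in\cK$. Indeed, row $a$ of either side is the indicator of $U^i_b$ if $\sigma_k(a)=b$. If $\sigma_k(a)$ is undefined, both rows vanish by \eqref{eq:samedomain}. It follows that $YN_i=N_i\widehat Y$, and hence $RN_i=N_i\widehat R$. Therefore
\[
\Tr(E_{ab}\widehat R)=\sum_i\frac1{d_i}(N_i\widehat RN_i^T)_{ba}=(RH)_{ba},\qquad H:=\sum_i\frac1{d_i}N_iN_i^T .
\]
The diagonal component contributes $I$ to $H$, so $H\ge I$ as a quadratic form.

Call two vertices of $V$ equivalent if the same maps $\sigma_k$ are defined at both. An equivalence class has at most $K$ elements, because all its rows meet a common class $k\in\cK$. By \eqref{eq:samedomain}, $H$ is block diagonal with respect to this equivalence. Each column of $H^{-1}$ thus has at most $K$ nonzero entries and Euclidean norm at most $1$. The lemma follows from $R=(RH)H^{-1}$.
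\end{proof}

\section{Proof of the circular law}\label{sec:proof}

Fix $z\ne0$. We reduce Theorem \ref{thm:main} to three propositions. The first concerns the regularized determinant and is proved in Section \ref{sec:calc}.

\begin{prop}\label{prop:reg}
Let $\cK_0$ be a deterministic set of regular classes with $o(n^2)$ dead cells, and let $Y=M(x_{\cK_0})-z$.
\begin{enumerate}[label=(\alph*)]
\item For large $n$, we have $\E h_\eta(Y)\le3$ for all $\eta\in[\eta_0,1]$.
\item For fixed $\eta>0$, the quantity $\Phi_\eta(Y)/n$ converges in probability to a constant $\Psi_\eta(z)$. Moreover, $\Psi_\eta(z)\to\Psi_0(z)$ as $\eta\downarrow0$.
\end{enumerate}
\end{prop}

It is essential that the scale $\eta_0$ in (a) may be much smaller than the proportion of dead cells. The second proposition is deterministic and is the heart of the proof.

\begin{prop}\label{prop:repair}
For large $n$, there is a set $\cK_0$ of regular classes, with at most $K^{-13}n^2$ dead cells, which has the following property. Suppose that $y$ is supported on $\cK_0$, that $\|M(y)\|\le n$, and that $h_{\eta_0}(M(y)-z)\le K$. Then there is $y'\in\C^{\cP}$ with
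\[
\|M(y'-y)\|\le n^{-2},\qquad\log|\det(M(y')-z)|\ge\Phi_{\eta_0}(M(y)-z)-nK^{-3}.
\]
\end{prop}

The third is the only place where Condition \ref{cond}(iv) is used.

\begin{prop}\label{prop:stable}
Let $F$ be a deterministic complex polynomial on $\C^{\cP}$ of degree at most $n$. With probability tending to one,
\[
|F(x+y)|\le|F(x)|\exp\big(4n^2e^K\|y\|_2\big)\qquad\text{for all }y\in\C^{\cP}.
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\cK_0$ from Proposition \ref{prop:repair}. Put $y=x_{\cK_0}$, $Y=M(y)-z$ and $\eta_1=K^{-3}$. We have $\E\|M(x-y)\|_{\HS}^2\le nK^{-13}$ and $\E\|M(y)\|_{\HS}^2\le n$. Proposition \ref{prop:reg}(a) bounds the mean of $\Phi_{\eta_1}(Y)-\Phi_{\eta_0}(Y)\geq0$ by $3n\eta_1$. By Markov's inequality, with probability tending to one,
\begin{gather*}
\|M(x-y)\|_{\HS}\le\sqrt nK^{-6},\qquad\|M(y)\|\le n,\\
h_{\eta_0}(Y)\le K,\qquad\Phi_{\eta_1}(Y)-\Phi_{\eta_0}(Y)\le nK^{-2}.
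\end{gather*}
We work on this event and on the event of Proposition \ref{prop:stable} for $F=\det(M(\cdot)-z)$. Let $y'$ be given by Proposition \ref{prop:repair}, and define
\[
f(t)=F\big(x+t(y'-x)\big),\qquad\Xi=\Phi_{\eta_1}(Y)+2nK^{-3}.
\]

For $|t|\le2$, the matrix $M(x+t(y'-x))$ is within $4\sqrt nK^{-6}$ of $M(y)$ in Hilbert--Schmidt norm. By \eqref{eq:lip} and the choice of $y'$,
\[
\max_{|t|\le2}\log|f(t)|\le\Xi,\qquad\log|f(1)|\ge\Xi-2nK^{-2}.
\]
Also $\|y'-x\|_2\le\sqrt n\,\|M(y'-x)\|_{\HS}\le n$. Proposition \ref{prop:stable} holds in all directions at once, so it gives $|f(t)|\le2|f(0)|$ for $|t|\le e^{-2K}$. Hadamard's three circles theorem, with radii $e^{-2K}$, $1$ and $2$, now yields
\[
\Xi-2nK^{-2}\le\lambda\log(2|f(0)|)+(1-\lambda)\Xi,\qquad\lambda=\frac{\log2}{2K+\log2}\ge\frac1{4K}.
\]
Hence $\Xi-8n/K-\log2\le\log|f(0)|\le\Xi$. As $f(0)=\det(M-z)$, we have shown that
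\[
\frac1n\log|\det(M-z)|-\frac1n\Phi_{\eta_1}(Y)\longrightarrow0\quad\text{in probability.}
\]
For fixed $\eta\in(0,1]$, the difference $\Phi_\eta(Y)-\Phi_{\eta_1}(Y)$ is nonnegative and has mean at most $3\eta n$. Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain \eqref{eq:logdet} from Proposition \ref{prop:reg}(b).

Finally, let $M'$ be diagonal with i.i.d.\ entries uniform on the unit disc. By the law of large numbers, $M'$ follows the circular law and satisfies \eqref{eq:logdet}. Since $\E\|M\|_{\HS}^2=n$, Lemma \ref{lem:replace} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable}}
Put $\Lambda=4ne^K$. Let $\nabla^jF$ be the vector of all ordered partial derivatives of order $j$. For $0\le j<n$ and $k\in\cP$, we claim that
\begin{equation}\label{eq:kane}
\mathbb P\big(\|\partial_k\nabla^jF(x)\|_2>\Lambda\|\nabla^jF(x)\|_2\big)\le2nQ(e^{-K}).
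\end{equation}
Let $g$ be a standard complex Gaussian vector independent of $x$, and let $P=g\cdot\nabla^jF$. For a fixed vector $v$, each of the events $|g\cdot v|<\|v\|_2/2$ and $|g\cdot v|>2\|v\|_2$ has probability at most $1/4$. So, given any $x$ in the event of \eqref{eq:kane}, the inequality
\[
|\partial_kP(x)|>ne^K|P(x)|
\]
holds with probability at least $1/2$. Now condition on $g$ and on all coordinates except $x_k$. The last inequality forces $P$ to be nonconstant in $x_k$, and forces $x_k$ to lie within $e^{-K}$ of one of its at most $n$ roots. This has probability at most $nQ(e^{-K})$, which proves \eqref{eq:kane}.

There are at most $n^3$ pairs $(j,k)$, and $n^4Q(e^{-K})\to0$ by Condition \ref{cond}(iv). Thus, with probability tending to one, $\|\nabla^jF(x)\|_2\le(n\Lambda)^j|F(x)|$ for all $j\le n$. Taylor's formula gives
\[
|F(x+y)|\le\sum_{j=0}^n\frac{\|\nabla^jF(x)\|_2\|y\|_2^j}{j!}\le|F(x)|e^{n\Lambda\|y\|_2},
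\]
as required. \qed

\subsection{Absorbing paths}
We now prepare the proof of Proposition \ref{prop:repair}. A \emph{path} is a sequence $c=(c_0,\dots,c_\ell)$ in $V$, with $\ell\le m$, whose consecutive pairs are arcs. Let $k_j$ be the class of $(c_{j-1},c_j)$, and put $\ind(c)=\bigcup_{j=1}^\ell\ind(k_j)$. If $(a,c_0)$ and $(c_\ell,b)$ are also arcs, denote their classes by $k_0$ and $k_{\ell+1}$, and put
\[
w(a,c,b)=(k_0,k_1,\dots,k_{\ell+1}).
\]
We call $1,\dots,\ell$ the \emph{inner} positions of this word.

\begin{defn}[Fitting paths]
The path $c$ \emph{fits} $(a,b)$ if $\ell\ge1$, both $(a,c_0)$ and $(c_\ell,b)$ are arcs, and $\ind(k_i)\cap\ind(k_j)=\emptyset$ whenever $j$ is inner and $|i-j|\ge2$.
\end{defn}

Define
\[
\omega_{ab}(c)=\frac{|V|\,p(a,c_0)\,p(c_\ell,b)}{\pi(b)},\qquad Z_{ab}(c)=\omega_{ab}(c)\,\Gamma_{w(a,c,b)},
\]
with $Z_{ab}(c)=0$ if $\omega_{ab}(c)=0$. By \eqref{eq:pi},
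\begin{equation}\label{eq:Zbound}
\omega_{ab}(c)\le K^4,\qquad\|Z_{ab}(c)\|_1\le2K^5 .
\end{equation}

\begin{lemma}\label{lem:paths}
There are paths $c^1,\dots,c^q$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $i\in[n]$ belongs to $\ind(c^s)$ for at most $K$ values of $s$.
\item For all $a,b\in V$,
\[
\Big\|\frac1q\sum_{s:\ c^s\text{ fits }(a,b)}Z_{ab}(c^s)-E_{ab}\Big\|_1\le K^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We take $q$ independent copies of the following random path. Its length $\ell$ is binomial with parameters $m$ and $1/2$, the vertex $c_0$ is uniform on $V$, and the steps follow $p$. By \eqref{eq:pi}, given $\ell$, the vertices at any $t$ distinct times take prescribed values with probability at most $(20K/n)^t$.

By \eqref{eq:count}, a given index belongs to $\ind(c)$ with probability at most
\[
m\cdot2Kn\cdot(20K/n)^2\le1/q .
\]
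So (a) fails with probability at most $n\binom qKq^{-K}\le n/K!=o(1)$.

Now fix $a,b$. Since $L^m=\sum_\ell\binom m\ell2^{-m}T^\ell$, the $(u,v)$ entry of $\E Z_{ab}(c)$ equals
\[
\frac{(TL^mT)\big((a,u),(b,v)\big)}{\pi(b)} .
\]
The same expression with $\Pi$ in place of $TL^mT$ equals $E_{ab}(u,v)$, because $\nu(U^i)=d_i$. By \eqref{eq:mix}, the two differ by at most $e^{-K/8}/\sqrt{\pi(a)\pi(b)}$. Summing over $u$ and $v$, we get
\begin{equation}\label{eq:meanZ}
\|\E Z_{ab}(c)-E_{ab}\|_1\le320Kn^3e^{-K/8}\le1/n .
\end{equation}

Next we bound the probability that $\omega_{ab}(c)>0$ but $c$ does not fit $(a,b)$. Condition on $\ell$, and let $j$ be inner with $|i-j|\ge2$. The class $k_i$ is determined by the vertices of $c$ at one or two times, different from $j-1$ and $j$. For each choice of these vertices, \eqref{eq:count} leaves at most $4K^2n$ choices of $(c_{j-1},c_j)$ for which $\ind(k_j)$ meets $\ind(k_i)$. So this event has probability at most $(20K)^4\cdot4K^2/n$. Summing over at most $(m+2)^2$ pairs, and adding $\mathbb P(\ell=0)=2^{-m}$, gives a probability of at most $n^{-1/2}$.

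Consider the following random variables, all with values in $[0,2K^5]$:
\begin{itemize}
\item the entries of $Z_{ab}(c)$ in the support of $E_{ab}$, of which there are at most $4K^2$;
\item the sum of all the other entries of $Z_{ab}(c)$, which are nonnegative;
\item the indicator that $\omega_{ab}(c)>0$ but $c$ does not fit $(a,b)$.
\end{itemize}
Since $q\ge n^{9/10}$, Hoeffding's inequality and a union bound show that, with probability tending to one, their empirical means are within $n^{-1/3}$ of their expectations for all $a,b$. By \eqref{eq:Zbound} and \eqref{eq:meanZ}, the norm in (b) is then at most
\[
(4K^2+1)n^{-1/3}+n^{-1}+4K^5n^{-1/3}\le K^{-2}.\qedhere
\]
\end{proof}

The next lemma shows that an untouched fitting path turns a large trace into a large increase of the determinant.

\begin{lemma}\label{lem:gain}
Let $c$ fit $(a,b)$, and let $w=w(a,c,b)=(k_0,\dots,k_{\ell+1})$. Let $Y$ be an invertible $V\times V$ matrix such that the rows and columns of $Y+z$ with index in $\ind(c)\cap V$ vanish. Put $R=Y^{-1}$ and
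\[
g(t)=\frac{\det\big(Y+\sum_{j=0}^{\ell+1}t_jB_{k_j}\big)}{\det Y},\qquad
\Lambda=\max_{|t_0|,\dots,|t_{\ell+1}|\le n^{-4}}|g(t)| .
\]
Then $|\Tr(\Gamma_w\widehat R)|\le(n^5\Lambda)^{2m}$.
\end{lemma}

\begin{proof}
We have $g(0)=1$, so $\Lambda\ge1$. By the Schwarz lemma, $|g-1|\le1/2$ on the polydisc of radius $1/(4\Lambda n^4)$. There $\log g$ is holomorphic and bounded by $1$. By Cauchy's estimate, the coefficient of $t_0\cdots t_{\ell+1}$ in $\log g$ has modulus at most $(4\Lambda n^4)^{\ell+2}$.

We compute this coefficient from $\log g=\Tr\log(I+\sum_jt_jB_{k_j}R)$. It equals
\[
(-1)^{\ell+1}\sum\Tr\big(B_{k_{j_0}}RB_{k_{j_1}}R\cdots B_{k_{j_{\ell+1}}}R\big),
\]
where the sum runs over the cyclic orders $(j_0,\dots,j_{\ell+1})$ of $\{0,\dots,\ell+1\}$. For inner $j$, the assumption on $Y$ gives $RB_{k_j}=B_{k_j}R=-z^{-1}B_{k_j}$. If also $|i-j|\ge2$, then $B_{k_i}B_{k_j}=B_{k_j}B_{k_i}=0$, because $c$ fits. Hence a cyclic order contributes only if the two neighbours of every inner $j$ are $j-1$ and $j+1$. This leaves the increasing and the decreasing order. By \eqref{eq:word}, the coefficient is
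\[
z^{-\ell-1}\big(\Tr(B_wR)+\Tr(B_{w^{\leftarrow}}R)\big)=z^{-\ell-1}\Tr(\Gamma_w\widehat R).
\]
The lemma follows, since $4\max(1,|z|)\le n$ and $\ell+2\le2m$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:repair}}
Fix the paths of Lemma \ref{lem:paths}, and let
\[
\cK_0=\Big\{k\in\cK:\ \ind(k)\subset V\setminus\bigcup_{s=1}^q\ind(c^s)\Big\}.
\]
By \eqref{eq:count}, the number of its dead cells is at most
\[
2\varepsilon n^2+2Kn(4\varepsilon n+2Kmq)\le K^{-13}n^2 .
\]
Let $y$ be as in the proposition, and put $Y_*=M(y)_V-z$. Then $M(y)-z=Y_*\oplus(-zI)$.

\smallskip
\emph{Step 1: the deficit.} The number of singular values of $Y_*$ below $\eta_0$ is at most $2n\eta_0K$, and so at most
\[
\kappa:=nK^{-159}.
\]
Let $\Sigma$ be the sum of the logarithms of the remaining singular values of $Y_*$. For $s\ge\eta_0$ we have $\frac12\log(s^2+\eta_0^2)\le\log s+\eta_0^2/(s^2+\eta_0^2)$, while for $s<\eta_0$ the left side is negative. Hence
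\begin{equation}\label{eq:Sigma}
\Phi_{\eta_0}(M(y)-z)\le\Sigma+(n-|V|)\log|z|+n\eta_0K .
\end{equation}
For an invertible $V\times V$ matrix $Y$, define $\Delta(Y)=\Sigma-1-\log|\det Y|$. Suppose that $\|Y-Y_*\|\le n^{-2}$. By Weyl's inequality, the singular values of $Y$ corresponding to those counted in $\Sigma$ have product at least $e^{\Sigma}(1-n^{-2}/\eta_0)^n\ge e^{\Sigma-1}$. There are at most $\kappa$ others, each at least $1/\|Y^{-1}\|$. Thus
\begin{equation}\label{eq:deficit}
\log\|Y^{-1}\|\ge\Delta(Y)/\kappa\qquad\text{if }\|Y-Y_*\|\le n^{-2}\text{ and }\Delta(Y)>0 .
\end{equation}

\smallskip
\emph{Step 2: a starting point.} The polynomial $t\mapsto\det((1-t)M(y)_V-z)$ has degree at most $n$ and equals $(-z)^{|V|}$ at $t=1$. By the maximum principle applied to its quotient by $t^n$, its modulus is at least $n^{-4n}|z|^{|V|}$ at some $t$ with $|t|=n^{-4}$. Let $Y_0=(1-t)M(y)_V-z$ for this $t$. Then $Y_0$ is invertible, $\|Y_0-Y_*\|\le n^{-3}$ and $\Delta(Y_0)\le n^2$. Only classes from $\cK_0$ occur in $Y_0+z$.

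\smallskip
\emph{Step 3: iteration.} Let $J=\lceil\kappa mK\rceil=\lceil nK^{-117}\rceil$. We construct invertible matrices $Y_1,Y_2,\dots$, each obtained from the previous one by adding at most $m+2$ terms $tB_k$ with $k\in\cK$ and $|t|\le n^{-4}$. We stop as soon as $\Delta(Y_j)\le\kappa mK$.

Suppose that $Y_j$ has been constructed, with $j<J$ and $\Delta(Y_j)>\kappa mK$. Since $J(m+2)\le n$, we have $\|Y_j-Y_*\|\le2n^{-3}$. Call $c^s$ \emph{spoiled} if $\ind(c^s)$ meets $\ind(k)$ for some class $k$ added so far. By Lemma \ref{lem:paths}(a), the number of spoiled paths is at most
\[
J(m+2)\cdot2K\cdot K\le5qK^{-14}.
\]
By \eqref{eq:Zbound}, Lemma \ref{lem:paths}(b) remains true, with $2K^{-2}$ in place of $K^{-2}$, when the spoiled paths are omitted from the sum.

Put $R=Y_j^{-1}$. By Lemma \ref{lem:recover}, there are $a,b$ with $|\Tr(E_{ab}\widehat R)|\ge K^{-1/2}\|R\|_{\max}$. Using $|\Tr(Z\widehat R)|\le\|Z\|_1\|R\|_{\max}$ and $\omega_{ab}\le K^4$, we find an unspoiled path $c$ that fits $(a,b)$ and satisfies
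\[
|\Tr(\Gamma_{w(a,c,b)}\widehat R)|\ge\frac{K^{-1/2}-2K^{-2}}{K^4}\,\|R\|_{\max}\ge\frac{\|R\|}{n^2}.
\]
By the definition of $\cK_0$, and because $c$ is unspoiled, Lemma \ref{lem:gain} applies to $Y_j$. It gives $\|R\|\le(n^6\Lambda)^{2m}$. Let $Y_{j+1}$ be a matrix attaining the maximum $\Lambda$ in that lemma. By \eqref{eq:deficit},
\[
\Delta(Y_j)-\Delta(Y_{j+1})=\log\Lambda\ge\frac{\Delta(Y_j)}{2m\kappa}-6\log n\ge\frac{\Delta(Y_j)}{4m\kappa},
\]
where the last step uses $\Delta(Y_j)/(4m\kappa)>K/4\ge6\log n$.

After $J$ such steps we would have $\Delta(Y_J)\le n^2e^{-K/4}<1$. So the construction stops at some $j\le J$. The operations performed on the coefficients define a vector $y'$ supported on $\cK$, with $Y_j=M(y')_V-z$. Since $\|A_k\|=1$ for Latin classes, $\|M(y'-y)\|\le2n^{-3}\le n^{-2}$. By \eqref{eq:detV} and \eqref{eq:Sigma},
\[
\log|\det(M(y')-z)|\ge\Phi_{\eta_0}(M(y)-z)-n\eta_0K-1-nK^{-117}.
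\]
The total loss is at most $nK^{-3}$. \qed

\section{Calculation of the regularized determinant}\label{sec:calc}

This section proves Proposition \ref{prop:reg}. Let $\varepsilon_n\to0$ be the proportion of dead cells of $\cK_0$. We use the identity
\[
h_\eta(Y)=\frac1{2n}\operatorname{Im}\Tr(\mathbf H(Y)-\ii\eta)^{-1},\qquad
\mathbf H(Y)=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},
\]
and write $\eta_*=\min(\eta,1)$.

\subsection{Reduction to Gaussian entries}
For a Latin class $k$ and $|\zeta|=1$, the matrix $\mathbf H(\zeta A_k)$ has operator norm $1$ and trace norm $2|k|$. Consequently, for $j\le3$, the derivatives of order $j$ of $h_\eta(M(y)-z)$ in the real and imaginary parts of $y_k$ are bounded by
\[
C|k|\,n^{-1-j/2}\eta^{-j-1}.
\]
The case $j=1$ and the Efron--Stein inequality give
\begin{equation}\label{eq:var}
\Var h_\eta(Y)\le C\sum_{k\in\cK_0}|k|^2n^{-3}\eta^{-4}\le\frac{CK}{n\eta^4}.
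\end{equation}

Let $X$ be obtained from $M(x_{\cK_0})$ by replacing the $x_k$ with independent centered Gaussian variables having the same covariance as vectors in $\mathbb R^2$. We make the replacements one at a time and expand to second order around $y_k=0$. The terms of order at most two have the same expectations. By the cases $j=2,3$, the remainder is at most
\[
\frac{C|k|}{n\eta_*^4}\min\Big(\frac{|y_k|^2}n,\frac{|y_k|^3}{n^{3/2}}\Big)\le\frac{C|k|\,|y_k|^{2+\delta}}{\eta_*^4\,n^{2+\delta/2}}.
\]
Since $\sum_k|k|\le n^2$, it follows that
\begin{equation}\label{eq:lindeberg}
|\E h_\eta(Y)-\E h_\eta(X-z)|\le C\eta_*^{-4}n^{-\delta/2}.
\end{equation}

\subsection{The Dyson equation}
Let $S_{ij}=1/n$ if $(i,j)$ is live, and $S_{ij}=0$ otherwise. We use the vector equation known from matrices with independent entries \cite{AEK,CHNR}:
\begin{equation}\label{eq:vde}
\alpha_j=\frac{\psi_j}{\varphi_j\psi_j+|z|^2},\quad
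\beta_j=\frac{\varphi_j}{\varphi_j\psi_j+|z|^2},\qquad
\varphi_j=\eta+(S\beta)_j,\quad\psi_j=\eta+(S^T\alpha)_j .
\end{equation}
By Brouwer's theorem it has a solution $(\alpha,\beta)\in[0,1/\eta]^{2n}$, and all coordinates of this solution are positive. Summing the identities $\alpha_j\varphi_j=\beta_j\psi_j$ shows that $\alpha$ and $\beta$ have the same average, which we call $\gamma$.

Let $D=\diag\big((\varphi_j\psi_j+|z|^2)^{-1}\big)$ and
\[
G=\begin{pmatrix}\ii\diag\alpha&-zD\\-\bar zD&\ii\diag\beta\end{pmatrix}
=\begin{pmatrix}-\ii\diag\varphi&-z\\-\bar z&-\ii\diag\psi\end{pmatrix}^{-1}.
\]
The imaginary part of $G$ is positive definite. Because the classes in $\cK_0$ are Latin,
\[
\mathcal S(G):=\E[\mathbf H(X)G\mathbf H(X)]=
\begin{pmatrix}\ii\diag(S\beta)&\Theta\\\Theta^*&\ii\diag(S^T\alpha)\end{pmatrix},
\qquad\Theta=-\bar z\,\E[XDX].
\]
Therefore $G^{-1}=\mathbf H(\Theta-z)-\ii\eta-\mathcal S(G)$. We apply Lemma \ref{lem:free} to $\mathbf H(X)$, with the deterministic part $\mathbf H(\Theta-z)$. Here $\sigma^2\le1$ by the Latin property. Also $v^2\le2K/n$, by the Cauchy--Schwarz inequality within each class. We obtain
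\[
|\E h_\eta(X+\Theta-z)-\gamma|\le\frac{2K}{n\eta^5}.
\]

It remains to remove $\Theta$. Since $|z|D_{jj}\le1/(2\eta)$, formula \eqref{eq:EM2} gives $|\Theta_{il}|\le|(\E M^2)_{il}|/(2\eta)$. By the resolvent identity and Condition \ref{cond}(ii),
\[
|h_\eta(X+\Theta-z)-h_\eta(X-z)|\le\frac{\|\Theta\|_{\HS}}{\sqrt n\,\eta^2}\le\eta^{-3}n^{-\delta/2}.
\]
Together with \eqref{eq:lindeberg} and \eqref{eq:param}, this proves that
\begin{equation}\label{eq:gamma}
|\E h_\eta(Y)-\gamma|\le C\eta_*^{-5}n^{-\delta/2}=o(1)\qquad\text{uniformly for }\eta\ge\eta_0 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:reg}}
(a) Let $\eta\le1$. We have $\varphi_j,\psi_j\le\eta+\gamma$, and so $\alpha_j,\beta_j\le(\eta+\gamma)/|z|^2$. Since $\alpha_j\varphi_j\le1$,
\[
1\ge\frac1n\alpha^TS\beta\ge\gamma^2-\varepsilon_n\frac{(\eta+\gamma)^2}{|z|^4}.
\]
For large $n$ we have $\varepsilon_n\le|z|^4/9$. If $\gamma\ge2$, the right side would then be at least $\frac34\gamma^2\ge3$. Hence $\gamma<2$, and (a) follows from \eqref{eq:gamma}.

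(b) Fix $\eta>0$. The nonnegative numbers $\eta+\gamma-\varphi_j$ have average at most $\varepsilon_n/\eta$, and the same holds for $\psi$. Averaging \eqref{eq:vde} over $j$ therefore gives
\[
\gamma=\frac{\eta+\gamma}{(\eta+\gamma)^2+|z|^2}+o(1).
\]
The limiting equation can be written as $\gamma(\eta+\gamma)+|z|^2\gamma/(\eta+\gamma)=1$. Its left side increases from $0$ to $\infty$ with positive derivative in $\gamma$. So it has a unique nonnegative solution $\gamma_\eta$, which is smooth in $\eta$. By \eqref{eq:var} and \eqref{eq:gamma}, $h_\eta(Y)\to\gamma_\eta$ in $L^1$. Define
\[
\Psi_\eta(z)=\frac12\log\big((\eta+\gamma_\eta)^2+|z|^2\big)-\frac12\gamma_\eta^2 .
\]
Differentiation gives $\partial_\eta\Psi_\eta=\gamma_\eta$. Also $\Psi_\eta-\log\eta\to0$ as $\eta\to\infty$, because $\gamma_\eta\le1/\eta$. For $\tau>\eta$,
\[
\frac1n\Phi_\eta(Y)=\log\tau-\int_\eta^\tau h_t(Y)\,dt+\frac1{2n}\sum_j\log\Big(1+\frac{s_j^2}{\tau^2}\Big).
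\]
The integral converges in $L^1$ to $\Psi_\tau-\Psi_\eta$ by dominated convergence. The last term is nonnegative and has mean at most $(1+|z|^2)/(2\tau^2)$. Letting $n\to\infty$ and then $\tau\to\infty$, we conclude that $\Phi_\eta(Y)/n\to\Psi_\eta(z)$ in probability.

Finally, the equation for $\gamma_\eta$ gives $\gamma_\eta\le1$ and $(\eta+\gamma_\eta)^2+|z|^2>1$. Every limit point $\gamma_0$ as $\eta\downarrow0$ therefore satisfies
\[
\gamma_0(\gamma_0^2+|z|^2-1)=0,\qquad\gamma_0^2+|z|^2\ge1 .
\]
Thus $\gamma_0^2=\max(1-|z|^2,0)$, and $\Psi_\eta(z)\to\Psi_0(z)$. \qed

\appendix
\section{}

The first quoted result is the replacement principle.

\begin{lemma}[{\cite[Theorem 2.1]{TV}}]\label{lem:replace}
Let $M$ and $M'$ be $n\times n$ random matrices such that $n^{-1}(\|M\|_{\HS}^2+\|M'\|_{\HS}^2)$ is bounded in probability. Suppose that, for almost every $z\in\C$,
\[
\frac1n\log|\det(M-z)|-\frac1n\log|\det(M'-z)|\longrightarrow0\quad\text{in probability.}
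\]
Then $\mu_M-\mu_{M'}\to0$ weakly in probability.
\end{lemma}

The second is \cite[Theorem 2.8]{BBvH}, written in terms of the matrix Dyson equation. That theorem compares the expected resolvent with the matrix-valued Stieltjes transform of the free model. The latter solves the equation below \cite{HT}, and the solution with positive definite imaginary part is unique \cite[Theorem 2.1]{HRS}.

\begin{lemma}\label{lem:free}
Let $\mathbf X$ be a centered Hermitian matrix with jointly Gaussian entries. Put
\[
\mathcal S(G)=\E[\mathbf XG\mathbf X],\qquad\sigma^2=\|\E\mathbf X^2\|,\qquad v^2=\sup_{\|A\|_{\HS}\le1}\E|\Tr(\mathbf XA)|^2 .
\]
Let $\mathbf H_0$ be deterministic and Hermitian, and let $\eta>0$. If $G$ has positive definite imaginary part and $G^{-1}=\mathbf H_0-\ii\eta-\mathcal S(G)$, then
\[
\big\|\E(\mathbf H_0+\mathbf X-\ii\eta)^{-1}-G\big\|\le v^2\sigma^2\eta^{-5}.
\]
\end{lemma}

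\end{document}
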